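\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}

\title{Bankable Harvesting Quotas: Sustainability and the Cost of a Finite Carry-Over}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider ergodic harvesting when quota accrues at a rate that depends on the biomass and can be banked up to a capacity $C$. The population is a persistent diffusion with unimodal drift, and the quota is an increasing function that satisfies a growth condition. For $C=\infty$ we solve the problem and show that bankable quotas are equivalent to long-run sustainability conditions. For large finite $C$ we prove a dichotomy: either the lost yield is exponentially small, or it obeys an explicit asymptotic integral equation. For a smooth strictly concave drift and a smooth concave quota that is binding, the loss is asymptotic to an explicit multiple of $C^{-2}$, and the rescaled quota balance has the limiting density $2\sin^2(\pi t)$ under all asymptotically optimal strategies.
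\end{abstract}

\section{Introduction}

A renewable resource is usually exploited by one party and protected by another. The harvester's side of this problem is well understood for one-dimensional diffusions and the ergodic criterion. If the drift is unimodal and harvesting is unrestricted, it is optimal to reflect the population at a level $x'$, see Alvarez and Hening~\cite{AH}. Running rewards are treated in \cite{LLZ,HSZ}, general drifts in \cite{Saarinen}, and bounded harvesting in \cite{HNUW}.

Ekstr\"om, Mata and Saarinen~\cite{EMS} point out that a regulator has two instruments. One is a quota, which limits the catch. The other is an environmental condition, which leaves the catch free but prescribes the long-run state of the stock. They study the first instrument, in the form of a bound $k(X_t)$ on the harvesting rate, and give conditions under which a threshold strategy is optimal. Their threshold lies \emph{below} $x'$, and it moves further down when the quota is tightened. The reason is that quota which is not used at once is lost.

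In many fisheries, unused quota can be carried forward up to a limit; see \cite{WH} for a simulation study. We therefore let quota accrue at the rate $k(X_t)$ in an account of capacity $C$, from which the catch is deducted. The case $C=0$ is the problem of \cite{EMS}. For $0<C<\infty$ one obtains a degenerate two-dimensional problem of singular ergodic control. We write $\beta_C$ for the optimal yield. Throughout, the drift $\mu$ is unimodal, the stochastic growth rate is positive at low densities, and $k$ is continuous, non-decreasing, non-constant below the peak of $\mu$, and $o(|\mu|)$ at infinity; see Assumption~\ref{ass}.

Our first contribution is that banking connects the two instruments. We show that
\[
\beta_\infty=\min_{0\le\lambda\le1}\Lambda(\lambda),\qquad \Lambda(\lambda)=\max_y\{(1-\lambda)G(y)+\lambda K(y)\},
\]
where $G(y)$ and $K(y)$ are the mean growth and the mean quota under reflection at $y$. There is an optimal strategy that uses at most two reflection levels, and these lie \emph{at or above} $x'$. Moreover, suppose that the regulator wants a lower bound on the long-run mean of $h(X)$, where $h$ is of the same class as $k$ and the bound is below the mean of the unharvested stock. Then a suitable multiple of $h$, used as a bankable quota, makes a pure profit maximizer meet the bound with the largest yield compatible with it (Theorem~\ref{thm:equiv}).

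Our main contribution is to determine how much is lost when the capacity is finite (Theorem~\ref{thm:main}). The loss $\beta_\infty-\beta_C$ is always positive. It is exponentially small in $C$ if $\Lambda$ has a corner at its minimum, and in every other case
\begin{equation}\label{law}
\frac{v^2}{2}\int_0^1\frac{d\lambda}{\Lambda(\lambda)-\beta_C}\sim C\qquad\text{as }C\to\infty,
\end{equation}
with an explicit constant $v^2$. This requires no concavity and no differentiability of $\mu$ or $k$. At a non-degenerate interior minimum, \eqref{law} gives a loss of order $C^{-2}$ with an exact constant, and we also identify the distribution of the quota balance under all asymptotically optimal strategies. The results for finite $C$ are asymptotic: we do not find an exactly optimal strategy for a fixed $C\in(0,\infty)$.

The closest earlier result outside harvesting is due to Ata, Harrison and Shepp~\cite{AHS}. They control the drift of a one-dimensional Brownian motion on an interval, and their optimal value satisfies an equation of the form \eqref{law} exactly. Trade-offs between storage size and efficiency are also known in communication and inventory models \cite{BG,OSHB}. In our problem the balance has no Brownian part. Its effective drift and variance are both produced by a second, singularly controlled process, and it has to be shown that no history-dependent strategy can suppress this variance cheaply. We do so with occupation measures, in the spirit of \cite{KS}, and perturbed test functions, in the spirit of \cite{Kushner}.

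The paper is organized as follows. Section~\ref{sec:model} contains the model, and Section~\ref{sec:refl} collects facts about reflection strategies. Unlimited banking is treated in Section~\ref{sec:inf} and finite capacities in Section~\ref{sec:fin}. Section~\ref{sec:rates} gives explicit rates, which are applied to concave models in Section~\ref{sec:ill}.

\section{Problem formulation and main assumptions}\label{sec:model}

Let $W$ be a Wiener process on a filtered probability space satisfying the usual conditions, and fix an initial biomass $x_0>0$. As in \cite{EMS}, a control is a continuous, non-decreasing, adapted process $\nu$ with $\nu_0=0$. It is \emph{admissible} if
\[
dX^\nu_t=\mu(X_t^\nu)\,dt+\sigma(X^\nu_t)\,dW_t-d\nu_t,\qquad X_0^\nu=x_0,
\]
has a non-negative solution and $\nu$ is constant after $X^\nu$ first hits $0$. The uncontrolled process is denoted by $X$.

Given a capacity $C\in[0,\infty]$, the forfeited quota and the quota balance are
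\[
L_t=\sup_{s\le t}\Big(\int_0^sk(X^\nu_u)\,du-\nu_s-C\Big)^+,\qquad
Q_t=\int_0^tk(X_s^\nu)\,ds-\nu_t-L_t .
\]
Thus $Q\le C$ and $dL_t\le k(X_t^\nu)dt$. Let $\V_C$ be the set of admissible controls with $Q\ge0$, and put
\[
J(\nu)=\liminf_{T\to\infty}\frac{\E[\nu_T]}{T},\qquad \beta_C=\sup_{\nu\in\V_C}J(\nu).
\]
The sets $\V_C$ increase with $C$. The constraint reads $d\nu_t\le k(X^\nu_t)dt$ for $C=0$, and $\nu_t\le\int_0^tk(X^\nu_s)ds$ for $C=\infty$.

Let $S'(x)=\exp(-\int_1^x2\mu/\sigma^2)$ and $m'=2/(\sigma^2S')$ be the scale and speed densities of $X$, and let $M(x)=m((0,x))$. The generator is
\[
\A u=\tfrac12\sigma^2u''+\mu u'=\frac1{m'}\Big(\frac{u'}{S'}\Big)'.
\]

\begin{assumption}\label{ass}
The functions $\mu$ and $\sigma$ are locally Lipschitz on $[0,\infty)$, with $\sigma(0)=0$ and $\sigma>0$ on $(0,\infty)$. In addition,
\begin{enumerate}[(i)]
\item for some $x^*>0$, $\mu$ is strictly increasing on $[0,x^*]$ and strictly decreasing on $[x^*,\infty)$, and $\mu(0)\ge0>\mu(\infty)$;
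\item $M(\infty)<\infty$ and $S'(\infty)=\infty$;
\item $\liminf_{x\downarrow0}\big(\mu(x)/x-\sigma^2(x)/(2x^2)\big)>0$;
\item $k$ is continuous and non-decreasing on $[0,\infty)$ and positive on $(0,\infty)$, with $k(0)<k(x^*)$ and $k(x)/|\mu(x)|\to0$ as $x\to\infty$.
\end{enumerate}
\end{assumption}

Assumption~\ref{ass} is in force throughout. The letters $c,c',c_0,c_1,\dots$ denote positive constants that do not depend on $C$ or on the control, and $c,c'$ may change from line to line.

\begin{remark}\label{rem}
Items (i) and (ii) are taken from \cite{EMS}. Item (iii), the usual persistence condition, is additional, and (iv) strengthens the condition on $k$ used there.

By (iii), $S'(x)\ge c/x$ near $0$. Hence $X$ is positive recurrent on $(0,\infty)$, and $\int_0^x\mu\,dm=1/S'(x)$. In particular, $\mu$ and $k$ are $m$-integrable. Item (iii) also says that $\A\log\ge c$ near $0$, and integrating against $m$ gives $1/(xS'(x))\ge cM(x)$ there. Since $\sigma(x)\le c'x$ near $0$, the function $\sigma S'M$ is bounded on bounded sets.
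\end{remark}

\section{Reflection strategies}\label{sec:refl}

For $y\in(0,\infty]$, let $\Pi_y(dx)=\mathbf 1_{\{x<y\}}m(dx)/M(y)$ be the stationary distribution of $X$ reflected downwards at $y$, and let $\Pi_0$ be the point mass at $0$. Define continuous functions on $[0,\infty]$ by
\[
G(y)=\Pi_y[\mu],\qquad K(y)=\Pi_y[k],\qquad D(y)=K(y)-G(y).
\]
Then $G=1/(S'M)>0$ on $(0,\infty)$ and $G(\infty)=0$. For $\lambda\in[0,1]$, which is to be read as a price of quota, put
\[
\Lambda(\lambda)=\max_{y\in[0,\infty]}\{G(y)+\lambda D(y)\},\qquad \beta=\min_{[0,1]}\Lambda,\qquad \Phi=\Lambda-\beta .
\]

\begin{lemma}\label{lem:shape}
There is $x'>x^*$ such that $G$ is strictly increasing on $[0,x']$ and strictly decreasing on $[x',\infty]$, and $D'>0$ on $[x',\infty)$. The convex function $\Lambda$ has a unique minimizer $\lambda^*$, and $\lambda^*<1$. There are $\lambda_1\in(\lambda^*,1)$ and $r<\infty$ such that, for $\lambda\le\lambda_1$, all maximizers of $G+\lambda D$ lie in $[x',r-1]$.
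\end{lemma}

\begin{proof}
If $\varphi$ is continuous and of locally bounded variation, then
\begin{equation}\label{avg}
\frac{d}{dy}\Pi_y[\varphi]=\frac{m'(y)}{M(y)}\big(\varphi(y)-\Pi_y[\varphi]\big)=\frac{m'(y)}{M(y)^2}\int_0^yM\,d\varphi .
\end{equation}
For $\varphi=\mu$, the last integral is positive on $(0,x^*]$, strictly decreasing afterwards, and negative where $\mu<0$. This gives $x'$, as in \cite[Lemma 5.2]{EMS}. For $\varphi=k$ we get $K'\ge0$, with strict inequality on $[x^*,\infty)$. Hence $D'>0$ on $[x',\infty)$.

The right and left derivatives of $\Lambda$ at $\lambda$ are the largest and the smallest value of $D$ on the set of maximizers. Thus $\Lambda'(1-)=D(\infty)>0$, and all minimizers are smaller than some $\lambda_1<1$. Choose $r$ so that $(1-\lambda_1)\mu+k<0$ on $[r-1,\infty)$. For $\lambda\le\lambda_1$, the function $G+\lambda D=(1-\lambda)G+\lambda K$ is strictly increasing on $[0,x']$, and by \eqref{avg} it is strictly decreasing on $[r-1,\infty]$.

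Suppose that $\Lambda=\beta$ on a non-trivial interval. A maximizer $y$ for an interior point then has $D(y)=0$, so it is a maximizer for the whole interval. Hence $G'(y)+\lambda D'(y)=0$ for several $\lambda$, which contradicts $D'(y)>0$.
\end{proof}

We write
\[
\ell=\beta-G-\lambda^*D\ge0,\qquad \B=\{\ell=0\}\subset[x',r-1].
\]
The right side of $\lambda^*$ is called \emph{flat} if $\Lambda'(\lambda^*+)=\max_\B D$ is zero. The left side is called flat if $\lambda^*>0$ and $\Lambda'(\lambda^*-)=\min_\B D$ is zero. If neither side is flat, we say that $\Lambda$ has a \emph{corner}. On a side that is not flat, $\Phi(\lambda)\ge c|\lambda-\lambda^*|$.

If there is a flat side, then there is a unique $b\in\B$ with $D(b)=0$, and $G(b)=K(b)=\beta$. In that case we define
\begin{equation}\label{v}
v^2=\Pi_b[f],\qquad\text{where}\quad f=\Big(\frac{\sigma K}{G}\Big)^2 .
\end{equation}
By Remark~\ref{rem}, $f$ is bounded on bounded subsets of $(0,\infty)$.

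\subsection{Cycles and pauses}

A \emph{cycle at level} $y\in[x',r]$ starts at $x'$, reflects the population at $y$, and ends at the first time $\tau\ge1$ at which the population is at $x'$. Let $H$ be its catch, let $Y=\int_0^\tau k\,dt\le k(r)\tau$ be the accrued quota, and let $\Delta=Y-H$. Expectations for such a cycle are denoted by $\E^y$.

\begin{lemma}\label{lem:cycle}
We have $\sup_{y\in[x',r]}\E^y[e^{c(\tau+H)}]<\infty$ for some $c>0$, and
\[
\E^y[H]=G(y)\E^y[\tau],\quad \E^y[\Delta]=D(y)\E^y[\tau],\quad
\Big|\frac{\E^y[\Delta^2]}{\E^y[\tau]}-\Pi_y[f]\Big|\le c'|D(y)| .
\]
\end{lemma}

\begin{proof}
Under reflection, $\nu_t\le x'+\mu(x^*)t+\int_0^t\sigma\,dW$, with a bounded integrand. It therefore suffices to show that $\tau$ has a uniform exponential tail. On $\{\tau>t\}$, the population stays strictly on one side of $x'$ during $[1,t]$. From above, it reaches $x'$ within unit time with at least the probability that $X$ does so from $r$. Staying above thus has exponentially small probability. If it stays below, then $\nu_t=\nu_1$. It\^o's formula for a function $w$ with $w'=1/G$, which satisfies $\A w=1$, then gives
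\[
t\le \frac{\nu_1}{G(r)}+\Big|\int_0^t\frac{\sigma}{G}\,dW\Big| .
\]
Since $\sigma/G$ is bounded on $(0,r]$, this also has exponentially small probability.

The cycle is a regeneration cycle of the reflected process, so $\E^y\int_0^\tau\varphi\,dt=\Pi_y[\varphi]\E^y[\tau]$ for bounded $\varphi$. Together with $H=\int_0^\tau\mu\,dt+\int_0^\tau\sigma\,dW$, this gives the two identities. Finally, a function $u$ with $u'=K/G$ satisfies $\A u=k$, so It\^o's formula yields
\[
\Delta=\frac{D(y)}{G(y)}H-\int_0^\tau\frac{\sigma K}{G}\,dW .
\]
The stochastic integral has second moment $\Pi_y[f]\E^y[\tau]$, and the last claim follows.
\end{proof}

For $C\ge1$, a sequence of cycles is turned into a control in $\V_C$ as follows. The harvester first waits until one unit of quota has accrued and the population has then reached $x'$. She opens a \emph{book balance} with the value $1$. During cycles, the book balance changes by $k\,dt-d\nu$ and is capped at $C$. If it hits $0$, the population is necessarily at the current level $y$, and a \emph{pause} begins. Nothing is harvested until one more unit has accrued and the population has then returned to $y$. The book balance is reset to $1$ and the cycle is resumed. The level of each cycle may depend on the past.

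The book balance never exceeds $Q$, so this control belongs to $\V_C$. By the strong Markov property, a cycle with its pauses removed has the law described in Lemma~\ref{lem:cycle}; the symbols $\tau,H,Y$ will always refer to this reduced cycle. The mean length of a pause is at most a constant $t_0$. Indeed, the round trips of $X$ from $x'$ to $r$ and back are i.i.d.\ with finite mean length, and each of them passes $y$ and accrues some quota, so Wald's identity applies. The initial wait has finite mean for the same reason.

If a cycle starts with book balance $q$, contains $n$ pauses and loses the amount $F$ at the cap, then it ends with book balance
\begin{equation}\label{book}
q'=q+\Delta+n-F,\qquad\text{where } n\le1+H\text{ and } F\le Y .
\end{equation}

\subsection{Long-run averages of arbitrary controls}

The next lemma shows that, on average, every control acts as a mixture of reflection strategies.

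\begin{lemma}\label{lem:occ}
Let $\nu$ be admissible. Every sequence $T_n\to\infty$ has a subsequence along which, for some probability measure $\theta$ on $[0,\infty]$,
\[
\frac{\E[\nu_{T_n}]}{T_n}\to\int G\,d\theta,\qquad \frac1{T_n}\E\int_0^{T_n}\varphi(X_t^\nu)\,dt\to\int\Pi_y[\varphi]\,\theta(dy)
\]
for all continuous $\varphi$ with $\varphi/(1+k)$ bounded.

If $\nu\in\V_C$ with $C<\infty$, the subsequence can be chosen so that the measures $T_n^{-1}\E\int_0^{T_n}\mathbf 1\{(X^\nu_t,Q_t)\in\cdot\}$, taken with respect to $dt$, $d\nu_t$ and $dL_t$, converge weakly to measures $P$, $N$ and $R$. The $x$-marginal of $N$ is $G\theta$, and $R\le kP$ has total mass $|R|=\int D\,d\theta$. Moreover,
\begin{equation}\label{adj}
\int(\A U+kU_q)\,dP=\int(U_x+U_q)\,dN+\int U_q\,dR
\end{equation}
for every $U\in C^{2,1}([0,\infty)\times[0,C])$ that does not depend on $x$ for large $x$.
\end{lemma}

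\begin{proof}
By the comparison theorem, $X^\nu\le X$ and $X$ is monotone in its starting point. Hence $\E\varphi(X^\nu_t)\le\Pi_\infty[\varphi]/\Pi_\infty([x_0,\infty))$ for non-decreasing $\varphi\ge0$. The time averages are therefore tight, and they integrate $k$ uniformly.

Next, $\E[\nu_T]\le x_0+\mu(x^*)T$. For $\varepsilon>0$, let $u=0$ on $[0,1]$ and $u'(x)=\min\{1,\varepsilon S'(x)m([1,x])\}$ for $x>1$. Then $u'=1$ beyond some $x_\varepsilon$. If $\varepsilon$ is small, then $\mu<0$ wherever $u'=1$, so $\A u\le\varepsilon$ a.e. It\^o's formula, localization and $u\ge0$ give
\[
\E\int_0^T\mathbf 1_{\{X_t^\nu\ge x_\varepsilon\}}d\nu_t\le u(x_0)+\varepsilon T.
\]
Thus the catch measures are tight as well. Since $dL\le k\,dt$, we may pass to limits with $R\le kP$, and \eqref{adj} follows from It\^o's formula. For any admissible $\nu$, the same argument gives limits $\bar P$ and $\bar N$ in the $x$-variable that satisfy \eqref{adj} for functions of $x$ alone.

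Take $U'=S'\zeta$ with $\zeta\in C_c^\infty(0,\infty)$. Then $\int(\zeta'/m')\,d\bar P=\int\zeta S'\,d\bar N$, so $\bar P/m'$ has the distributional derivative $-S'\bar N$. Consequently, on $(0,\infty)$,
\[
\bar P(dx)=\Big(\rho+\int_{(x,\infty)}S'\,d\bar N\Big)m(dx)
\]
for some $\rho\ge0$. Put $\theta=\bar N/G$ on $(0,\infty)$, $\theta\{\infty\}=\rho M(\infty)$ and $\theta\{0\}=\bar P\{0\}$. Then $\bar P=\int\Pi_y\,\theta(dy)$, so $\theta$ is a probability measure.

Now take $U'(x)=\zeta(x/\varepsilon)$, where $\zeta$ is smooth with bounded support and $\zeta(0)=1$. Letting $\varepsilon\to0$ gives $\bar N\{0\}=\mu(0)\bar P\{0\}$, so $\bar N=G\theta$ everywhere. Finally, $U=q$ gives the mass of $R$.
\end{proof}

\section{The case of unlimited banking}\label{sec:inf}

\begin{theorem}\label{thm:inf}
We have
\begin{equation}\label{maxmin}
\beta_\infty=\beta=\max_\theta\min\Big\{\int G\,d\theta,\int K\,d\theta\Big\},
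\end{equation}
where $\theta$ ranges over the probability measures on $[0,\infty]$. The value is attained by a control that uses cycles at no more than two levels, both in $\B$. For every optimal control, each measure $\theta$ in Lemma~\ref{lem:occ} is carried by $\B\subset[x',\infty)$. In particular, each long-run distribution of the biomass stochastically dominates $\Pi_{x'}$.
\end{theorem}

\begin{proof}
For every $\theta$,
\[
\min\Big\{\int G\,d\theta,\int K\,d\theta\Big\}\le\int(G+\lambda^*D)\,d\theta=\beta-\int\ell\,d\theta .
\]
If $\theta$ arises from $\nu\in\V_\infty$, then $J(\nu)\le\int G\,d\theta\le\int K\,d\theta$. Hence $J(\nu)\le\beta$, and equality forces $\theta(\B)=1$.

Since $\lambda^*<1$, we have $\max_\B D\ge0$. If $\lambda^*=0$, then $\B=\{x'\}$, and we let $\theta^*$ be the point mass at $x'$. If $\lambda^*>0$, then also $\min_\B D\le0$, and we choose $\theta^*$ on at most two points of $\B$ with $\int D\,d\theta^*=0$. In both cases $\int K\,d\theta^*\ge\int G\,d\theta^*=\beta$.

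Run cycles in a deterministic order, in which the level $y$ has asymptotic frequency proportional to $\theta^*\{y\}/\E^y[\tau]$. By Lemma~\ref{lem:cycle} and the strong law of large numbers, $\sum_{i\le j}H_i/\sum_{i\le j}\tau_i\to\beta$, and $j^{-1}\sum_{i\le j}\Delta_i$ has a non-negative limit. The book balance is zero when a pause starts. The number of pauses in the first $j$ cycles is therefore at most $\max_{i\le j}(H_i-\sum_{l<i}\Delta_l)=o(j)$, and their total length is also $o(j)$. Thus $\nu_T/T\to\beta$ almost surely, and $J(\nu)\ge\beta$ by Fatou's lemma.
\end{proof}

We turn to the second instrument of \cite{EMS}. Given a function $h$ and a target $h_0$, the \emph{environmental problem} is to maximize $J(\nu)$ over all admissible controls, without any quota, subject to
\begin{equation}\label{env}
\liminf_{T\to\infty}\frac1T\,\E\int_0^Th(X_t^\nu)\,dt\ge h_0 .
\end{equation}

\begin{theorem}\label{thm:equiv}
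Let $h$ satisfy the conditions in Assumption~\ref{ass}(iv), and let $0<h_0<\Pi_\infty[h]$. The environmental problem has the value
\[
\gamma=\max\Big\{\int G\,d\theta:\ \int\Pi_y[h]\,\theta(dy)\ge h_0\Big\}>0 .
\]
For the quota $k=\gamma h/h_0$ we have $\beta_\infty=\gamma$, and every optimal control in $\V_\infty$ solves the environmental problem.

Conversely, for any quota $k$, every optimal control in $\V_\infty$ solves the environmental problem with $h=k$ and $h_0=\beta_\infty$.
\end{theorem}

\begin{proof}
The maximum exists by compactness, and a point mass at a large finite level shows that $\gamma>0$. By Lemma~\ref{lem:occ}, condition \eqref{env} implies $J(\nu)\le\gamma$.

Let $k=\gamma h/h_0$. The constraint in the definition of $\gamma$ then reads $\int K\,d\theta\ge\gamma$. Thus every $\theta$ has either $\int K\,d\theta<\gamma$ or $\int G\,d\theta\le\gamma$, while the maximizer makes both integrals at least $\gamma$. By \eqref{maxmin}, $\beta_\infty=\gamma$. An optimal $\nu\in\V_\infty$ has $J(\nu)=\gamma$ and $\nu_T\le\int_0^Tk(X^\nu_t)dt$, so it satisfies \eqref{env}.

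For the converse, \eqref{env} holds for the same reason. If $\int K\,d\theta\ge\beta$, then $(1-\lambda^*)\int G\,d\theta\le\beta-\lambda^*\beta$. Hence no control that satisfies \eqref{env} yields more than $\beta$.
\end{proof}

\section{The case of a finite capacity}\label{sec:fin}

In this section we determine the loss $\delta_C=\beta-\beta_C$ in terms of
\[
\I(\delta)=\int_0^1\frac{d\lambda}{\Phi(\lambda)+\delta}.
\]
If $\Lambda$ has a corner, then $\I(\delta)=O(\log(1/\delta))$ as $\delta\downarrow0$. On a flat side $\Phi(\lambda)=o(|\lambda-\lambda^*|)$, so if there is such a side, then
\begin{equation}\label{log}
\log(1/\delta)=o(\I(\delta)).
\end{equation}

\subsection{A nearly optimal strategy}

The harvester attaches a price $p(q)$ to quota when her balance is $q$, and she reflects at a level that is best at this price. The price solves a regularized version of the Bellman equation of \cite{AHS}.

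\begin{proposition}\label{prop:up}
\begin{enumerate}[(a)]
\item If $\Lambda$ has a corner, then $\delta_C\le e^{-cC}$ for large $C$.
\item Suppose that there is a flat side, and let $\varepsilon\in(0,1)$. There is $c_\varepsilon$ such that, for all small $\delta>0$,
\[
C\ge(1+\varepsilon)\frac{v^2}2\I(\delta)+c_\varepsilon\log\frac1\delta\quad\Longrightarrow\quad\delta_C\le(1+2\varepsilon)\delta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $s=\varepsilon=1$ in case (a), and $s=(1+\varepsilon)v^2/2$ in case (b). A small number $\eta>0$, independent of $\delta$, is fixed in Step 3. Constants in this proof may depend on $\varepsilon$.

\emph{Step 1: the price.} Let $\bar p=\max\{1,\beta t_0\}$. For $\lambda\in[0,\bar p]$, let $\bar\Phi(\lambda)=\max_{[x',r]}(G+\lambda D)-\beta$, and let $y(\lambda)$ be the smallest maximizer. The function $\bar\Phi$ is convex, equals $\Phi$ on $[0,\lambda_1]$, and has the subgradient $D(y(\lambda))$ at $\lambda$. Define
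\[
e(\lambda)=\delta+\min_{\lambda'\in[0,\bar p]}\{\bar\Phi(\lambda')+\eta|\lambda-\lambda'|\}.
\]
This function is $\eta$-Lipschitz, and
\begin{equation}\label{e}
\delta\le e(\lambda)\le\delta+\min\{\bar\Phi(\lambda),\eta|\lambda-\lambda^*|\}.
\end{equation}
Near $\lambda^*$ on a flat side, the subgradients are smaller than $\eta$ in modulus, so $e=\delta+\Phi$ there. Elsewhere $e\ge\delta+c|\lambda-\lambda^*|$, with $c$ depending on $\eta$. Hence
\begin{equation}\label{length}
\int_0^{\bar p}\frac{d\lambda}{e(\lambda)}\le\I(\delta)+c\log\frac1\delta .
\end{equation}
By Lemma~\ref{lem:cycle}, there is a margin $d=O(\log(1/\delta))$, $d\geq 1$, such that
\begin{equation}\label{margin}
\bar p\,\E^y\big[(1+H+Y)\mathbf 1_{\{2+H+Y>d\}}\big]\le\varepsilon\delta\qquad\text{for all }y\in[x',r].
\end{equation}
Assume that
\begin{equation}\label{room}
C\ge2d+s\int_0^{\bar p}\frac{d\lambda}{e(\lambda)} .
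\end{equation}
Let $p=\bar p$ on $(-\infty,d]$, let $p$ then solve $p'=-e(p)/s$ until it reaches $0$, and let $p=0$ afterwards. By \eqref{room}, $p=0$ on $[C-d,\infty)$. Let $\Psi$ be a primitive of $p$.

\emph{Step 2: one cycle.} Consider a cycle at level $y$, with the notation of \eqref{book}. We claim that $\Psi(q')-\bar pn=\Psi(q+\Delta)$ on the event $\{2+H+Y\le d\}$. If $n>0$, then $q\le H$, so the balance stays below $d$, where $\Psi$ has slope $\bar p$, and $F=0$. If $n=0$ and $F>0$, then $q+\Delta\ge q'\ge C-H$, where $\Psi$ is constant. If $n=F=0$, the claim is trivial. Off this event, $\Psi(q')-\bar pn\ge\Psi(q+\Delta)-\bar p(1+H+Y)$.

Since $e$ is $\eta$-Lipschitz, $|p'(q+t)|\le s^{-1}e(p(q))\exp(\eta|t|/s)$ for a.e.\ $t$. Taylor's formula, Lemma~\ref{lem:cycle}, \eqref{margin} and $\tau\ge1$ now give
\begin{equation}\label{onecycle}
\E^y\big[H-\beta\tau-\bar pn+\Psi(q')-\Psi(q)\big]\ge(Z-\varepsilon\delta)\,\E^y[\tau],
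\end{equation}
where, with $\lambda=p(q)$,
\[
Z=G(y)+\lambda D(y)-\beta-\Sigma(y)e(\lambda),\qquad
\Sigma(y)=\frac{\E^y[\Delta^2\exp(\eta|\Delta|/s)]}{2s\,\E^y[\tau]} .
\]
For all small $\eta$ we have $\Sigma\le c_1$ on $[x',r]$, with $c_1$ independent of $\eta$.

\emph{Step 3: the level.} In case (a), $\bar\Phi(\lambda)\ge c_2|\lambda-\lambda^*|$. We take $\eta\le c_2/c_1$ and use the level $y(\lambda)$. Then $Z\ge-c_1\delta$ by \eqref{e}.

In case (b), Lemma~\ref{lem:cycle} gives a neighbourhood $O$ of $b$ such that $\Sigma\le1$ on $O\cap[x',r]$ for all small $\eta$. As $\lambda\to\lambda^*$ from a flat side, $D(y(\lambda))\to0$ and hence $y(\lambda)\to b$. It follows that $\bar\Phi(\lambda)\ge c_2|\lambda-\lambda^*|$ whenever $y(\lambda)\notin O$. We take $\eta$ so small that $c_1(1+1/\varepsilon)\eta\le c_2$. We use the level $b$ if $\eta|\lambda-\lambda^*|\le\varepsilon\delta$, and the level $y(\lambda)$ otherwise. By \eqref{e}, there are three possibilities.
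\begin{itemize}
\item If $\eta|\lambda-\lambda^*|\le\varepsilon\delta$, then $Z\ge-e(\lambda)\ge-(1+\varepsilon)\delta$.
\item If $\eta|\lambda-\lambda^*|>\varepsilon\delta$ and $y(\lambda)\in O$, then $Z\ge\bar\Phi(\lambda)-e(\lambda)\ge-\delta$.
\item In the remaining case, $Z\ge\big(c_2-c_1(1+1/\varepsilon)\eta\big)|\lambda-\lambda^*|\ge0$.
\end{itemize}
Thus the right-hand side of \eqref{onecycle} is at least $-\hat\delta\,\E^y[\tau]$, where $\hat\delta=(1+c_1)\delta$ in case (a) and $\hat\delta=(1+2\varepsilon)\delta$ in case (b).

\emph{Step 4: summation.} Sum \eqref{onecycle} over the cycles that start before time $T$. There are at most $T+1$ of them, and whether a cycle is included is known when it starts. These cycles, their pauses and the initial wait cover $[0,T]$. Since $\bar p\ge\beta t_0$, this gives $\E\sum(\beta\tau_j+\bar pn_j)\ge\beta T-c$. Also $\sum H_j\le\nu_T+\max H_j$ and $\sum\tau_j\le T+\max\tau_j$, where the maxima have mean $O(\log T)$. The increments of $\Psi$ sum to at most $\bar pC$. Therefore $J(\nu)\ge\beta-\hat\delta$. Both assertions now follow from \eqref{length} and \eqref{room}.
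\end{proof}

\subsection{Verification}

Let $C<\infty$, let $\nu\in\V_C$ be arbitrary, and put $\delta=\beta-J(\nu)$. Take $\theta,P,N,R$ from Lemma~\ref{lem:occ} along a sequence that attains the lower limit in $J(\nu)$. Then
\begin{equation}\label{loss}
\delta=\int\ell\,d\theta+\lambda^*|R| .
\end{equation}
Put $a=x'/2$ and $\Gamma=[a,r]$. Since $\ell$ is bounded away from zero off $\Gamma$, and $\Pi_y$ charges $(r,\infty)$ only if $y>r$, we get
\begin{equation}\label{far}
\theta(\Gamma^c)+N(x\notin\Gamma)+P(x=0)+\int_{\{x>r\}}(1+k)\,dP\le c\delta .
\end{equation}
We fix a smooth function $\chi$ with $\mathbf 1_{[0,r]}\le\chi\le\mathbf 1_{[0,r+1]}$.

\begin{lemma}\label{lem:exp}
We have $\delta\ge ce^{-c'C}$.
\end{lemma}

\begin{proof}
Let $\psi(x)=\chi(x)((x-a/2)^+)^j$. For large $j$, we have $\A\psi\ge cj^2\psi$ on $[0,r]$ and $\psi'\le(2j/a)\psi$ on $\Gamma$. Fix $j$ so large that $\gamma=j^{3/2}$ satisfies $\A\psi\ge\gamma k\psi$ on $[0,r]$ and $\psi'<\gamma\psi$ on $\Gamma$. Apply \eqref{adj} to $U=e^{-\gamma q}\psi(x)$. Using $U_q\le0$ and \eqref{far}, we obtain $e^{-\gamma C}N(x\in\Gamma)\le c\delta$. The claim follows, because $N(x\in\Gamma)\ge(1-c\delta)\min_\Gamma G$.
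\end{proof}

For the next three statements we assume that there is a flat side. Let $\Theta$ be the restriction of $N/G$ to $\Gamma\times[0,C]$, so that its $x$-marginal is the restriction of $\theta$ to $\Gamma$. Put
\[
u(x)=\int_b^x\frac{K(y)}{G(y)}\,dy,\qquad z=q-u(x).
\]
Passing from $q$ to $z$ replaces the fluctuations of the balance by a martingale with variance rate $f$.

\begin{lemma}\label{lem:price}
Let $p:\mathbb R\to[0,1]$ be $C^1$ and non-increasing, with $|p-\lambda^*|\le\eta$. Then
\[
(1+c\eta)\delta\ge\int\big(\ell(x)-(p(z)-\lambda^*)D(x)\big)d\Theta+\frac12\int_{\{0<x\le r\}}|p'(z)|f(x)\,dP ,
\]
where $c$ does not depend on $p$ or $\eta$.
\end{lemma}

\begin{proof}
Let $g=p-\lambda^*$, and let $\Psi$ be a primitive of $g$. For small $\alpha>0$, take a continuous function $k_\alpha$ with $k\mathbf 1_{[2\alpha,\infty)}\le k_\alpha\le k\mathbf 1_{[\alpha,\infty)}$. Define $u_\alpha$ by $u_\alpha(b)=0$ and $u_\alpha'(x)=\chi(x)S'(x)\int_0^xk_\alpha\,dm$. Then \eqref{adj} with $U=\Psi(q-u_\alpha(x))$ reads
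\[
\frac12\int|g'|\,(\sigma u_\alpha')^2dP=\int g\,(k-\A u_\alpha)\,dP+\int g\,(u_\alpha'-1)\,dN-\int g\,dR,
\]
where $g$ and $g'$ are evaluated at $q-u_\alpha(x)$.

We let $\alpha\to0$ and consider the terms on the right. Since $\A u_\alpha=k_\alpha$ on $[0,r]$, and $\A u_\alpha$ is uniformly bounded beyond $r$, the first term has upper limit at most $c\eta\delta$ by \eqref{far}. Since $0\le Gu'_\alpha\le K$, the part of the second term with $x\notin\Gamma$ is at most $c\eta\delta$. The part with $x\in\Gamma$ tends to $\int g(z)D\,d\Theta$. The last term is at most $\lambda^*|R|$, because $p\ge0$. By Fatou's lemma,
\[
\frac12\int_{\{0<x\le r\}}|p'(z)|f\,dP\le\int g(z)D\,d\Theta+\lambda^*|R|+c\eta\delta .
\]
By \eqref{loss}, $\lambda^*|R|\le\delta-\int\ell\,d\Theta$, which completes the proof.
\end{proof}

The next lemma says that the variance cannot be moved away from the balances at which the catch is taken.

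\begin{lemma}\label{lem:var}
For each $\varepsilon\in(0,1)$ there is an open interval $O$, with $b\in O\subset\Gamma$, such that the following holds for all small $\eta>0$, uniformly in $C$ and $\nu$. Let $\omega\ge0$ be continuous on $\mathbb R$, and suppose that on $[-1/\eta,C+1/\eta]$ it is $C^1$ with $0<\omega\le\eta$ and $|\omega'|\le\eta\omega$. Then
\[
\int_{\{0<x\le r\}}\omega(z)f(x)\,dP\ge(1-\varepsilon)v^2\int_{\{x\in O\}}\omega(z)\,d\Theta-\varepsilon\delta .
\]
\end{lemma}

\begin{proof}
Choose $a_0\in(0,a/2)$, a continuous function $f_0$ with $f\mathbf 1_{[2a_0,\infty)}\le f_0\le f\mathbf 1_{[a_0,\infty)}$, and the interval $O$, in such a way that $\Pi_y[f_0]\ge(1-\varepsilon/2)v^2$ for $y\in O$. Define $w$ by
\begin{equation}\label{w}
w(0)=0,\qquad w'(x)=\chi(x)S'(x)\int_0^xf_0\,dm .
\end{equation}
Then $w$ is non-negative and bounded, and it vanishes on $[0,a_0]$. On $(0,r]$ we have $\A w=f_0$ and $G(x)w'(x)=\Pi_x[f_0]$. Apply \eqref{adj} to $U=\omega(q)w(x)$. Since $|\omega'|\le\eta\omega$ and $R\le kP$,
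\[
\int\omega(q)(w'-\eta w)\,dN\le\int\omega(q)(\A w+2\eta kw)\,dP .
\]
The function $w'$ is bounded away from zero on $\Gamma$, and so is $f$ on $[a_0,r]$. Using \eqref{far} and $\omega\le\eta$, we obtain
\[
(1-c_\varepsilon\eta)\Big(1-\frac\varepsilon2\Big)v^2\int_{\{x\in O\}}\omega(q)\,d\Theta\le(1+c_\varepsilon\eta)\int_{\{a_0\le x\le r\}}\omega(q)f\,dP+c_\varepsilon\eta\delta .
\]
Finally, $|u|\le c_\varepsilon$ on $[a_0,r]$. For small $\eta$, this gives $|\log\omega(z)-\log\omega(q)|\le c_\varepsilon\eta$ in both integrals, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:low}
For each $\varepsilon\in(0,1)$ there are $c_\varepsilon$ and $\delta_\varepsilon>0$, independent of $C$ and $\nu$, such that $\delta\le\delta_\varepsilon$ implies
\[
C\ge\frac{1-\varepsilon}{1+4\varepsilon}\,\frac{v^2}2\,\I(\delta)-c_\varepsilon\log\frac1\delta .
\]
\end{proposition}

\begin{proof}
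Recall that $\delta>0$ by Lemma~\ref{lem:exp}. Put $s=(1-\varepsilon)v^2/2$ and $\delta'=(1+3\varepsilon)\delta$. Take $O$ and $\eta$ from Lemma~\ref{lem:var}, with $\eta$ so small that $|u|\le1/\eta$ on $\Gamma$ and $c\eta\le\varepsilon$ in Lemma~\ref{lem:price}.

We first choose an interval $\mathcal J$ of prices. The point $b$ is the only zero of $D$ in $\B$. By compactness of $\Gamma\setminus O$, there is therefore $c_0>0$ for which the following holds.
\begin{itemize}
\item If both sides are flat, then $\ell\ge c_0$ on $\Gamma\setminus O$. Put $\mathcal J=[\lambda^*-\rho,\lambda^*+\rho]$.
\item If only the right side is flat, then $\max\{\ell,-D\}\ge c_0$ on $\Gamma\setminus O$. Put $\mathcal J=[\lambda^*+\delta'/c_0,\lambda^*+\rho]$.
\item If only the left side is flat, then $\max\{\ell,D\}\ge c_0$ on $\Gamma\setminus O$. Put $\mathcal J=[\lambda^*-\rho,\lambda^*-\delta'/c_0]$.
\end{itemize}
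Here $\rho\in(0,\eta]$ does not depend on $\delta$. It is so small that $\mathcal J\subset[0,1]$, that $\rho\max_\Gamma|D|\le c_0/2$, and that on $\mathcal J$ the function $\Phi$ is $s\eta$-Lipschitz and at most $s\eta/2$. For small $\delta$ and all $\lambda\in\mathcal J$, we then have
\begin{equation}\label{point}
\ell(x)-(\lambda-\lambda^*)D(x)\ge
\begin{cases}-\Phi(\lambda),&x\in\Gamma,\\ \delta',&x\in\Gamma\setminus O,\end{cases}
\end{equation}
where the first bound is the definition of $\Lambda$.

By mollification, there is a smooth $s\eta$-Lipschitz function $e$ on $\mathcal J$ with $\Phi+\delta'\le e\le\Phi+(1+4\varepsilon)\delta$. Suppose that
\[
s\int_{\mathcal J}\frac{d\lambda}{e(\lambda)}>C+\frac2\eta .
\]
Then $p'=-e(p)/s$ has a solution on $[-1/\eta,C+1/\eta]$ with values in the interior of $\mathcal J$. Extend it to a non-increasing $C^1$ function from $\mathbb R$ to $\mathcal J$. For small $\delta$, the function $\omega=|p'|$ satisfies the conditions of Lemma~\ref{lem:var}. Lemmas~\ref{lem:price} and~\ref{lem:var}, together with \eqref{point} and \eqref{far}, give
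\[
(1+2\varepsilon)\delta\ge\int\Big(\ell-(p(z)-\lambda^*)D+\mathbf 1_O(x)\,e(p(z))\Big)d\Theta\ge\delta'\theta(\Gamma)\ge(1+3\varepsilon)(1-c\delta)\delta .
\]
This is impossible for small $\delta$. Consequently,
\[
C+\frac2\eta\ge s\int_{\mathcal J}\frac{d\lambda}{e(\lambda)}\ge\frac{s}{1+4\varepsilon}\int_{\mathcal J}\frac{d\lambda}{\Phi(\lambda)+\delta}.
\]
The set $[0,1]\setminus\mathcal J$ is covered by the points at distance at least $\rho$ from $\lambda^*$, an interval of length $\delta'/c_0$, and possibly a side that is not flat. Its contribution to $\I(\delta)$ is thus at most $c_\varepsilon\log(1/\delta)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Then $\beta_C<\beta_\infty$ for every finite $C$, and $\beta_C\to\beta_\infty$ as $C\to\infty$.
\begin{enumerate}[(a)]
\item If $\Lambda$ has a corner at its minimum, then there are $c_1,c_2>0$ such that
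\[
e^{-c_1C}\le\beta_\infty-\beta_C\le e^{-c_2C}\qquad\text{for all large }C .
\]
\item Otherwise, with $v^2$ given by \eqref{v},
\[
\lim_{C\to\infty}\frac1C\int_0^1\frac{d\lambda}{\Lambda(\lambda)-\beta_C}=\frac2{v^2},
\]
and $C^{-1}\log(\beta_\infty-\beta_C)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\beta_\infty=\beta$ by Theorem~\ref{thm:inf}. The first two assertions and part (a) follow from Lemma~\ref{lem:exp} and Proposition~\ref{prop:up}.

In part (b), the integral equals $\I(\delta_C)$. Apply Proposition~\ref{prop:low} to controls whose loss tends to $\delta_C$. By \eqref{log}, and since $\varepsilon$ is arbitrary, $\liminf C/\I(\delta_C)\ge v^2/2$.

For $\delta=\delta_C/(1+3\varepsilon)$, the conclusion of Proposition~\ref{prop:up}(b) is false. For large $C$, its hypothesis must therefore fail, which gives
\[
C<(1+\varepsilon)(1+3\varepsilon)\frac{v^2}2\I(\delta_C)+c_\varepsilon\log\frac{1+3\varepsilon}{\delta_C}.
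\]
By \eqref{log}, $\limsup C/\I(\delta_C)\le v^2/2$. The last assertion also follows from \eqref{log}.
\end{proof}

\section{Explicit rates and the quota balance}\label{sec:rates}

In this section we add a non-degeneracy condition.

\begin{assumption}\label{ass2}
We have $\B=\{b\}$ and $D(b)=0$. The functions $\mu$ and $k$ are $C^1$ near $b$, and $\kappa:=-(1-\lambda^*)\mu'(b)-\lambda^*k'(b)>0$.
\end{assumption}

Since $m'/M=2G/\sigma^2$ and $\ell'(b)=0$, formula \eqref{avg} gives
\[
\lambda^*=\frac{\beta-\mu(b)}{k(b)-\mu(b)},\qquad D'(b)=\frac{2\beta(k(b)-\mu(b))}{\sigma^2(b)},\qquad \ell''(b)=\frac{2\beta\kappa}{\sigma^2(b)} .
\]

\begin{proposition}\label{prop:rate}
Let Assumptions~\ref{ass} and~\ref{ass2} hold. If $\lambda^*>0$, then
\begin{equation}\label{rate}
\lim_{C\to\infty}C^2(\beta_\infty-\beta_C)=\frac{\pi^2v^4\sigma^2(b)\,\kappa}{4\beta_\infty\,(k(b)-\mu(b))^2}.
\end{equation}
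If $\lambda^*=0$, the limit is one quarter of this expression.
\end{proposition}

\begin{proof}
We have $\Phi(\lambda)=\max_y\{(\lambda-\lambda^*)D(y)-\ell(y)\}$, and the maximizers tend to $b$ as $\lambda\to\lambda^*$. Expanding at $b$ gives
\begin{equation}\label{quad}
\Phi(\lambda)\sim\tfrac12\Lambda_2(\lambda-\lambda^*)^2,\qquad \Lambda_2:=\frac{D'(b)^2}{\ell''(b)} .
\end{equation}
If $\lambda^*>0$, it follows that $\I(\delta)\sim\pi\sqrt{2/(\Lambda_2\delta)}$. Theorem~\ref{thm:main} then gives $C^2\delta_C\to\pi^2v^4/(2\Lambda_2)$, which is \eqref{rate}. If $\lambda^*=0$, then $\I(\delta)$ is asymptotically half as large.
\end{proof}

The next result shows that attaining \eqref{rate} determines how the account is used.

\begin{proposition}\label{prop:sin}
Let Assumptions~\ref{ass} and~\ref{ass2} hold, with $\lambda^*>0$. Let $\nu^C\in\V_C$ satisfy $\beta_\infty-J(\nu^C)\sim\beta_\infty-\beta_C$ as $C\to\infty$. Let $P^C$ be a limit measure $P$ from Lemma~\ref{lem:occ}, along a sequence that attains $J(\nu^C)$. Then the law of $q/C$ under $P^C$ converges weakly to $2\sin^2(\pi t)\,dt$ on $[0,1]$.
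\end{proposition}

\begin{proof}
By \eqref{loss}, the measures $\theta$ converge to the point mass at $b$. Let $\varrho$ be a limit point of the images of $\Theta$ under $q/C$; it is a probability measure on $[0,1]$.

Let $\xi$ be smooth and positive on a neighbourhood of $[0,1]$, with $(\log\xi)''<0$. For $z/C$ in a smaller neighbourhood, put
\[
p(z)=\lambda^*+\frac{v^2}{\Lambda_2C}\,(\log\xi)'(z/C),
\]
and extend $p$ to a non-increasing $C^1$ function with $|p-\lambda^*|=O(1/C)$. For any fixed $\varepsilon$ and $\eta$, the hypotheses of Lemmas~\ref{lem:price} and~\ref{lem:var} hold for $p$ and $\omega=|p'|$ when $C$ is large. By \eqref{quad}, uniformly on $\Gamma\times[0,C]$,
\[
C^2\Big(\frac{v^2}2|p'(z)|-\Phi(p(z))\Big)=-\frac{v^4}{2\Lambda_2}\,\frac{\xi''}{\xi}(q/C)+o(1).
\]
We combine the two lemmas with the first bound in \eqref{point}, which is valid for all $\lambda\in[0,1]$. Since $\Theta(x\notin O)\to0$ and $C^2\delta\to\pi^2v^4/(2\Lambda_2)$, we obtain
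\begin{equation}\label{DV}
\int\frac{-\xi''}{\xi}\,d\varrho\le\pi^2 .
\end{equation}

The left-hand side is the expression in the Donsker--Varadhan functional \cite{DV}, and we identify $\varrho$ by perturbing an eigenvalue. Fix a smooth function $\varphi$. Let $\xi$ be the principal Dirichlet eigenfunction of $-d^2/dt^2-\alpha\varphi$ on $(-\iota,1+\iota)$, with eigenvalue $E_\iota(\alpha)$. For small $\iota>0$ and $|\alpha|$, we have $-\xi''/\xi=E_\iota(\alpha)+\alpha\varphi>0$, so $\xi$ may be used in \eqref{DV}. Letting $\iota\downarrow0$ gives
\[
E_0(\alpha)+\alpha\int\varphi\,d\varrho\le\pi^2=E_0(0)
\]
for small $\alpha$ of either sign. Hence $\int\varphi\,d\varrho=-E_0'(0)=\int_0^1\varphi(t)\,2\sin^2(\pi t)\,dt$.

It remains to pass from $\Theta$ to $P^C$. Define $w$ by \eqref{w}, now with a continuous $f_0$ that vanishes near $0$ and takes values in $[0,1]$. Applying \eqref{adj} to $U=\varphi(q/C)w(x)$ and using \eqref{far}, we get
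\[
\int\varphi(q/C)f_0(x)\,dP^C-\Pi_b[f_0]\int\varphi(q/C)\,d\Theta\to0 .
\]
The $x$-marginal of $P^C$ converges to $\Pi_b$, so the claim follows on letting $f_0\uparrow1$ on $(0,\infty)$.
\end{proof}

\section{Illustration}\label{sec:ill}

Suppose, in addition to Assumption~\ref{ass}, that $\mu$ is strictly concave, that $k$ is concave, and that both are $C^1$ on $(0,\infty)$. An example is the logistic model
\[
\mu(x)=\mu_0+\mu_1x-\mu_2x^2,\qquad\sigma(x)=\sigma_1x,\qquad k(x)=k_0+k_1x,
\]
with $\mu_1,\mu_2,\sigma_1,k_1>0$ and $\mu_0,k_0\ge0$, where $\mu_0>0$ or $2\mu_1>\sigma_1^2$. This includes the model illustrated in \cite{EMS}.

The function $\varphi=(1-\lambda^*)\mu+\lambda^*k$ is strictly concave, initially increasing and eventually negative. By \eqref{avg}, $y\mapsto\Pi_y[\varphi]$ has a single maximizer, and $\varphi'<0$ there. Thus $\B$ consists of one point. Since $\Lambda'(0+)=D(x')$, the regime is decided by comparing the mean quota $K(x')$ with the unrestricted optimal yield $G(x')$.
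\begin{itemize}
\item If $K(x')>G(x')$, then $\beta_\infty=G(x')$, and the loss is exponentially small in $C$.
\item If $K(x')=G(x')$, then $\beta_\infty=G(x')$ and $b=x'$, and $C^2(\beta_\infty-\beta_C)$ tends to one quarter of the right-hand side of \eqref{rate}.
\item If $K(x')<G(x')$, the quota is binding. Then $\beta_\infty=G(b)$, where $b$ is the unique solution of $G(b)=K(b)$ in $(x',\infty)$. The loss satisfies \eqref{rate}, and Proposition~\ref{prop:sin} applies.
\end{itemize}
In the binding regime, a smaller $k$ lowers $K$, and so it moves the level $b$ up. Without banking, a smaller $k$ moves the optimal threshold down \cite[Proposition 6.1]{EMS}. Unlimited banking therefore reverses the harvester's response to a tighter quota.

\end{document}
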